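# Rational-Weight GNNs and the Undecidability of Matching 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) distinguish no more than the 1-dimensional Weisfeiler–Leman (1-WL) test. Kojelis and Lutz showed that, under Schanuel's conjecture, certain GNNs with rational weights distinguish exactly as much, on graphs of all sizes. We ask which GNNs do so, and prove under the same assumption that no algorithm can tell. For sigmoid, hyperbolic tangent and related activations, matching 1-WL is $\Pi^0_1$-complete at every depth $L\ge2$, even with integer weights and a fixed dimension. The problem is also undecidable for recurrent GNNs and the full 1-WL test. A version for architectures with trainable parameters is undecidable without any assumption. We exhibit a GNN with 14 neurons that matches 1-WL if and only if the Collatz map has no non-trivial cycle. Finally, outside an explicit set of degenerate weights, we determine the exact distinguishing power of every rational-weight GNN with these activations. It depends only on which weights are zero.

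## 1 Introduction

The 1-WL test, or color refinement, is the standard yardstick for message-passing GNNs. Vertices or graphs that $L$ rounds of the test cannot tell apart receive the same embedding in every $L$-layer GNN (Xu et al., 2019; Morris et al., 2019). The same papers show that suitable GNNs attain this bound, with networks that depend on the size of the input.

A single network can also serve for all sizes. Amir et al. (2023) and Bravo et al. (2024) obtain this with analytic activations and almost all real weights, whereas it is impossible at constant depth with piecewise polynomial activations (Khalife & Basu, 2026). Stored weights, however, are rational, and results about almost all real weights say nothing about them. Rosenbluth & Grohe (2026) attain the bound with rational weights by using recurrence. Kojelis & Lutz (2026) attain it at constant depth, with a family of one-dimensional GNNs with positive rational weights, assuming Schanuel's conjecture. A proof of that conjecture, with a Lean formalization, has since been announced (OpenAI, 2026). As it has apparently not been refereed (Lawton, 2026, Remark 1), we mark every use of the conjecture.

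In all these results, the network is designed for the proof. Suppose instead that we are handed one. *Which GNNs with rational weights match 1-WL?*

Our main result is that, under Schanuel's conjecture, this question is undecidable. From an instance of the halting problem we compute a single GNN layer with integer weights. If the machine runs forever, then $L$ repetitions of the layer match $L$-round 1-WL, for every $L$. If it halts, then two different trees of depth two have roots on which every neuron agrees after any number of repetitions. The difficulty appears already in very small networks: for an explicit two-layer GNN, the question is equivalent to the cycle problem for the Collatz map.

We also locate the source of the difficulty. Our hard instances give the same bias to different neurons. When this and two similar coincidences are excluded, a GNN distinguishes everything that any GNN with the same zero pattern can distinguish, and one pass through its layers decides whether it matches 1-WL. In particular, almost all rational weights match 1-WL, in every dimension.

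Both phenomena have the same explanation. Under Schanuel's conjecture, the values of the activation function behave like formal symbols. They cancel only when their arguments agree up to sign. With several neurons, this can happen across different vertices. Suppose that a vertex of degree $d$ sends the message
$$\sigma(1+(2d+2)\theta)-\sigma(1+(d+1)\theta).$$
This is a formal edge from $2d+2$ to $d+1$, one step of the Collatz map. Messages of this kind sum to zero when their edges form a cycle, and the receiving vertex then fails to notice the senders.

**Related Work.** Undecidability is known for verification problems on ReLU GNNs, which ask whether certain outputs can occur (Sälzer & Lange, 2023; Benedikt et al., 2024). We know of no earlier undecidability result for matching 1-WL. Geerts & Reutter (2022) read upper bounds on distinguishing power off the syntax of an architecture. Pacini et al. (2025) characterize the separation power of weight-sharing architectures on inputs of a fixed size. Kummer et al. (2026) study when pruned GNNs remain expressive on a finite data set. Our results concern all graph sizes at once.

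The encoding of counter machines by Collatz-like maps is due to Minsky (1967) and Conway (1972); see also Kurtz & Simon (2007). Berg & Meinardus (1994) expressed the Collatz problem by linear functional equations. That Schanuel's conjecture makes exponential terms behave freely goes back to Macintyre (1991).

## 2 Preliminaries

**Graphs.** Graphs are finite and, unless stated otherwise, directed. Every vertex $v$ has a label $\ell(v)$ from a finite set $\{0,\dots,N-1\}$ with $N\ge2$, and its feature vector $\lambda(v)$ is the one-hot encoding of this label. We write $N(v)$ for the set of successors of $v$, called its neighbors. A *sink* is a vertex without neighbors. Edges in trees point away from the root.

**AC-GNNs and 1-WL.** We use the model of Kojelis & Lutz (2026), with a one-layer initialization function. A GNN with activation $\sigma$ computes
$$\lambda^{(0)}(v)=\sigma(B\lambda(v)+b_0),\qquad \lambda^{(t)}(v)=\sigma\Big(C_t\lambda^{(t-1)}(v)+A_t\sum_{u\in N(v)}\lambda^{(t-1)}(u)+b_t\Big).$$
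The coordinates of $\lambda^{(t)}$ are the *neurons* of layer $t$, and the numbers to which $\sigma$ is applied are their *arguments*. The readout of a graph after $t$ layers is $\sum_v\lambda^{(t)}(v)$. A GNN is *recurrent* if $C_t,A_t,b_t$ are the same for all $t\ge1$, so that it can be run for any number of layers.

The *$t$-color* of a vertex is defined by
$$\mu^{(0)}(v)=\ell(v),\qquad \mu^{(t+1)}(v)=\big(\ell(v),\{\!\{\mu^{(t)}(u)\mid u\in N(v)\}\!\}\big).$$
Since $\mu^{(t+1)}(v)$ determines $\mu^{(t)}(v)$, this yields the usual 1-WL partition. We identify $t$-colors with labeled trees of depth at most $t$.

An $L$-layer GNN *matches 1-WL on vertices* if any two vertices with different $L$-colors, from any graphs, have different embeddings in layer $L$. It *matches 1-WL on graphs* if any two graphs with different multisets of $L$-colors have different readouts. A recurrent GNN *matches the full test* if whatever is distinguished in some round of 1-WL is distinguished in some layer.

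Let $M$ and $M'$ be finite multisets of trees. Their *associated forests* are obtained from the disjoint union of all trees in $M$ and $M'$ by deleting the roots of $M'$ or of $M$, respectively. Deleting a root affects no other vertex. Thus the two readouts, and the two multisets of colors, differ exactly by the contributions of the roots.

**Transcendence.** Schanuel's conjecture states that
$$\mathsf{trdeg}_{\mathbb Q}\,\mathbb Q(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})\ge r$$
whenever $z_1,\dots,z_r\in\mathbb C$ are linearly independent. Here and below, independence is over $\mathbb Q$. The conjecture implies that the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$ is decidable (Macintyre & Wilkie, 1996).

Call $\sigma$ *exp-rational* if $\sigma(x)=R(e^x)$ for a non-constant $R\in\mathbb Q(X)$ without poles in $(0,\infty)$. This covers the Schanuel-ready functions of Kojelis and Lutz, and in particular sigmoid, $\tanh$, $\exp$, $\sinh$ and $\cosh$. The next lemma adapts their independence argument to weights of both signs.

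**Lemma 1.** *Assume Schanuel's conjecture and let $\sigma$ be exp-rational. Let $y_1,\dots,y_n$ be arguments that occur in computations of a GNN with activation $\sigma$ and rational weights. If they are non-zero and have distinct absolute values, then $1,\sigma(y_1),\dots,\sigma(y_n)$ are linearly independent.*

*Proof.* Choose finitely many computations in which the $y_i$ occur, and let $Y$ be the finite set of all their arguments. Let $z_1,\dots,z_r$ be a basis of the additive group generated by $Y$. The field $K=\mathbb Q(e^{z_1},\dots,e^{z_r})$ contains $\sigma(y)$ for all $y\in Y$. Every element of $Y$ is a rational linear combination of $1$ and these values, so $K$ also contains $z_1,\dots,z_r$. By Schanuel's conjecture, $e^{z_1},\dots,e^{z_r}$ are algebraically independent.

Suppose that $c_0+\sum_i c_i\sigma(y_i)=0$ with rational $c_i$, and write $y_i=\sum_j n_{ij}z_j$ with $n_{ij}\in\mathbb Z$. Then $c_0+\sum_i c_iR(\prod_jX_j^{n_{ij}})$ is the zero rational function. By avoiding finitely many hyperplanes, choose $k\in\mathbb Z^r$ such that the integers $a_i=\sum_j n_{ij}k_j$ are non-zero and have distinct absolute values. Substituting $X_j=x^{k_j}$ gives
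$$c_0+\sum_i c_iR(x^{a_i})=0\qquad\text{for all }x>0.$$

For one of the signs $\epsilon=\pm1$, the function $S(x)=R(x)+\epsilon R(1/x)$ is non-constant. Add $\epsilon$ times the identity at $1/x$ to the identity at $x$. As $S(1/x)=\epsilon S(x)$, a sum $\sum_i\pm c_iS(x^{|a_i|})$ is constant.

Let $p$ be the least non-zero exponent in the Laurent expansion of $S$ at $0$. If some $c_i$ with $i\ge1$ is non-zero, take the one for which $p|a_i|$ is least. Then $x^{p|a_i|}$ occurs in exactly one summand, a contradiction. So $c_1=\dots=c_n=0$, and hence $c_0=0$. ∎

## 3 Matching the Upper Bound is Undecidable

Fix a deterministic counter machine $\mathcal M$ whose halting set $H\subseteq\mathbb N$ is $\Sigma^0_1$-complete (Minsky, 1967). The input is placed in the first counter, and the other counters start at zero.

**Theorem 2.** *Assume Schanuel's conjecture and let $\sigma$ be exp-rational. From $n\in\mathbb N$ one can compute a recurrent GNN $\mathcal N_n$ with activation $\sigma$ and integer weights, whose dimension and number of labels do not depend on $n$, such that:*

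1. *If $n\notin H$, then for every $L$, the first $L$ layers of $\mathcal N_n$ match 1-WL on vertices and on graphs.*
2. *If $n\in H$, then there are two trees of depth two whose roots have different $2$-colors but the same embedding in every layer. The associated forests have the same readout in every layer.*

**Corollary 3.** *Assume Schanuel's conjecture, and fix an exp-rational activation and $L\ge2$. The set of $L$-layer GNNs with rational weights that match 1-WL is $\Pi^0_1$-complete. It is also undecidable whether a recurrent GNN matches the full test. Both statements hold on vertices and on graphs.*

*Proof.* Hardness follows from Theorem 2. For membership in $\Pi^0_1$, note that equality of two given embeddings or readouts is a sentence about the real exponential field, and is thus decidable. ∎

In particular, every $\Pi^0_1$ statement is equivalent to the assertion that a specific GNN matches 1-WL. Examples are Goldbach's conjecture and the Riemann hypothesis (Davis et al., 1976). Moreover, there is no computable bound on the size of the smallest pair of graphs on which a GNN fails.

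On vertices, the bound $L\ge2$ is optimal for sigmoid and $\tanh$. The initial embeddings lie in a rational function field $\mathbb Q(e^{1/q})$, so their linear relations are computable. Since $\sigma$ is injective, a failure in layer 1 is then a solution over $\mathbb N$ of a computable system of linear equations and disequations.

We prove a statement that is stronger than Theorem 2 and does not mention a particular activation. A *template* is a triple $(B,C,A)$ of integer matrices with $B\ge0$. Together with functions $\varphi_0,\varphi_1,\ldots:\mathbb R\to\mathbb R$, applied coordinate-wise, it computes
$$\lambda^{(0)}(v)=\varphi_0(B\lambda(v)),\qquad \lambda^{(t)}(v)=\varphi_t\Big(C\lambda^{(t-1)}(v)+A\sum_{u\in N(v)}\lambda^{(t-1)}(u)\Big).$$
Let $W_t$ be the countable set of arguments of $\varphi_t$, over all neurons and all graphs. We call $\varphi_0,\dots,\varphi_L$ *free* if the family $(\varphi_t(w))_{w\in W_t}$ is linearly independent for each $t\le L$.

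**Proposition 4.** *From $n$ one can compute a template, with dimensions independent of $n$, such that:*

1. *If $n\notin H$, then its first $L$ layers match 1-WL on vertices and on graphs whenever $\varphi_0,\dots,\varphi_L$ are free.*
2. *If $n\in H$, then one pair of trees satisfies Point 2 of Theorem 2 for all choices of the functions $\varphi_t$.*

*Proof of Theorem 2 from Proposition 4.* Set all biases to $1$, so that $\varphi_t(w)=\sigma(1+w)$. We show by induction on $t$ that $1$ and the values $\varphi_t(w)$, $w\in W_t$, are linearly independent. By Lemma 1, it suffices that the numbers $1+w$ are non-zero and have distinct absolute values.

For $t=0$ this holds because $W_0\subseteq\mathbb N$. For $t\ge1$, the set $W_t$ lies in the span of the values of layer $t-1$, which contains no non-zero rational number. This excludes both $w=-1$ and $w+w'=-2$. ∎

To prove Proposition 4, we first turn halting into the existence of a cycle. A *rule system* consists of pairs $(\alpha_j,\omega_j)$, $1\le j\le k$, of affine functions with coefficients in $\mathbb N$. It defines a graph on $\mathbb N$ that has, for each rule $j$ and each $d\in\mathbb N$, an *edge* $(j,d)$ with source $\alpha_j(d)$ and target $\omega_j(d)$. Cycles are directed.

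**Lemma 5.** *For some fixed $k$, one can compute from $n$ a system of $k$ rules in which distinct edges have distinct sources, and such that:*

1. *If $n\notin H$, then there is no cycle.*
2. *If $n\in H$, then there are two disjoint cycles that use each rule equally often and contain only edges $(j,d)$ with $d\ge1$.*

*Proof.* Let $\mathcal M$ have counters $1,\dots,r$ and states $0,\dots,S-1$, with initial state $0$ and one halting state. Let $p_0,\dots,p_r$ be distinct primes with product $P$. Represent a pair $(q,x)$ of a state and a positive integer by the number $Sx+q$. The exponent of $p_i$ in $x$ is the content of counter $i$, and the exponent of $p_0$ is a clock. The successor of $(q,x)$ is defined as follows.

- If $q$ increments counter $i$ and moves to $q'$, it is $(q',p_0p_ix)$.
- If $q$ decrements counter $i$ and moves to $q'$, or moves to $q''$ when that counter is zero, it is $(q',p_0x/p_i)$ if $p_i\mid x$ and $(q'',p_0x)$ otherwise.
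- If $q$ is the halting state and some $p_i$ divides $x$, it is $(q,x/p_i)$ for the least such $i$.
- If $q$ is the halting state and $x$ is coprime to $P$, it is $(0,p_1^nx)$. We call this a restart.

Write $x=Pd+\rho$ with $1\le\rho\le P$. The applicable case depends only on $(q,\rho)$, and both source and target are affine in $d$ with coefficients in $\mathbb N$. This gives $k=SP$ rules, and every source has exactly one edge.

Steps from non-halting states advance the clock, so every cycle visits the halting state. The dividing steps stay in that state and decrease $x$, so every cycle contains a restart. After the restart it follows the run of $\mathcal M$ on $n$ and returns to the halting state. Hence $n\in H$.

Conversely, let $n\in H$. Every $x$ coprime to $P$ yields a cycle through $(0,p_1^nx)$. It arises from the cycle for $x=1$ by multiplying all second components by $x$. The cycles for $x=P+1$ and $x=2P+1$ are disjoint. They agree modulo $P$ and thus use the same rules. Their second components exceed $P$, so $d\ge1$ throughout. ∎

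**Lemma 6.** *Consider a directed graph in which distinct edges have distinct sources, and assign linearly independent numbers $D(x)$ to its nodes. The differences $D(x)-D(x')$, one for each edge from $x$ to $x'$, are linearly independent if and only if there is no cycle.*

*Proof.* The differences along a cycle sum to zero. If there is no cycle, every non-empty finite set of edges contains an edge whose source $x$ is not the target of any edge in the set. Then $D(x)$ occurs in only one of the differences, so the set is not the support of a linear relation. ∎

**The template.** Take the rule system of Lemma 5 and use the labels $0,\dots,k$. For a vertex with label $\ell$, let $\varepsilon_j=1$ if $\ell=j$ and $\varepsilon_j=0$ otherwise. Let $d$ be the number of its neighbors with label $0$. There are $6k+7$ neurons:
$$o,\qquad a_j,\ a'_j\ \ (0\le j\le k),\qquad g_{j1},\dots,g_{j4}\ \ (1\le j\le k),\qquad f_1,\dots,f_4.$$
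The *message* of a vertex is the linear combination
$$m=f_1-f_2+\sum_{j=1}^k(g_{j1}-g_{j2}-g_{j3}+g_{j4}).$$
We write $[w]$ for $\varphi_t(w)$, where $t$ is the layer being computed. Layer $0$ is
$$o=g_{jh}=[0],\quad a_j=[\varepsilon_j],\quad a'_j=[2\varepsilon_j],\quad f_1=[4+\ell],\quad f_2=f_4=[3],\quad f_3=[3+\varepsilon_0].$$
Since features are one-hot, this is given by a non-negative integer matrix $B$.

In every layer there will be numbers $\theta,\eta,\kappa$, independent of the vertex and the graph, such that
$$a_j-o=\varepsilon_j\theta,\qquad a'_j-o=\varepsilon_j\eta,\qquad f_3-f_4=\varepsilon_0\kappa. \tag{1}$$
In layer $0$ these are $\theta=[1]-[0]$, $\eta=[2]-[0]$ and $\kappa=[4]-[3]$.

Let $s$ be the sum of the messages of the neighbors, and abbreviate $\langle x\rangle=[x\theta+2\eta]$. The next layer, marked by $+$, is
$$\begin{aligned}
&o^+=[0],\qquad a_j^+=[\varepsilon_j\theta],\qquad {a'_j}^{+}=[\varepsilon_j\eta],\\
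&g_{j1}^+=\langle\alpha_j(d)+\varepsilon_j\rangle,\quad g_{j2}^+=\langle\alpha_j(d)\rangle,\quad g_{j3}^+=\langle\omega_j(d)+\varepsilon_j\rangle,\quad g_{j4}^+=\langle\omega_j(d)\rangle,\\
&f_1^+=[s+(4+\ell)\eta],\qquad f_2^+=[d\kappa+(4+\ell-\varepsilon_0)\eta],\\
&f_3^+=[(3+\varepsilon_0)\eta],\qquad f_4^+=[3\eta].
\end{aligned}$$
Then (1) is preserved, with $\theta^+=[\theta]-[0]$, $\eta^+=[\eta]-[0]$ and $\kappa^+=[4\eta]-[3\eta]$.

By (1), the numbers $\theta$, $\eta$, $\varepsilon_j\theta$, $\varepsilon_j\eta$ and $\ell\eta$ are integer combinations of the vertex's own neurons. The numbers $d\theta$, $d\kappa$ and $s$ are the sums of $a_0-o$, $f_3-f_4$ and $m$ over its neighbors. The update is therefore given by integer matrices $C$ and $A$ that are the same in every layer.

Note that the new embedding of a vertex depends only on $(\ell,d,s)$. With $D(x)=\langle x+1\rangle-\langle x\rangle$, the new message is
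$$m^+=\begin{cases}[s+4\eta]-[d\kappa+3\eta]&\text{if }\ell=0,\\[1mm] [s+(4+\ell)\eta]-[d\kappa+(4+\ell)\eta]+D(\alpha_\ell(d))-D(\omega_\ell(d))&\text{if }\ell\ge1.\end{cases}\tag{2}$$
Two consequences hold for arbitrary functions $\varphi_t$:

- **(a)** If $\ell=0$, $d=0$ and $s=0$, then $m^+=\kappa^+$.
- **(b)** If $\ell\ge1$ and $s=d\kappa$, then $m^+=D(\alpha_\ell(d))-D(\omega_\ell(d))$.

In layer $0$, every vertex with label $0$ has message $\kappa$. By (a), a sink with label $0$ has message $\kappa$ in every layer. Informally, a vertex sends a fresh symbol for its color unless it has a positive label and all its neighbors look like such sinks. In that case it sends an edge of the rule system.

*Proof of Proposition 4.* Let $n\notin H$ and let $\varphi_0,\dots,\varphi_L$ be free. The message of a vertex in layer $t$ depends only on its $t$-color $c$, and we denote it by $m(c)$. We show by induction on $t\le L$ that

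> $\theta$, $\eta$ and the messages $m(c)$ of all $t$-colors $c$ are linearly independent.

This implies Point 1. Indeed, the message is a linear function of the embedding, and a sum of messages then determines the multiset of colors.

In layer $0$, the numbers in question are $[1]-[0]$, $[2]-[0]$ and $[4+\ell]-[3]$ for $0\le\ell\le k$. They are independent by freeness.

Assume the claim for layer $t$. Let $c_0$ be the $t$-color of a sink with label $0$, so that $\kappa=m(c_0)$. Every argument of layer $t+1$ has a unique expansion in $\theta$, $\eta$ and the $m(c)$. The coefficient of $\eta$ is at most $1$ for the neurons $o,a_j,a'_j$, is $2$ for the $g_{jh}$, and is at least $3$ for the $f_h$. These three groups thus have disjoint sets of arguments. By freeness, $\theta^+$ and $\eta^+$ are independent modulo the span of the new messages.

It remains to consider a linear relation among the new messages. Call a $(t+1)$-color *special* if $\ell\ge1$ and all neighbors have $t$-color $c_0$.

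By the induction hypothesis, the argument $s+(4+\ell)\eta$ of $f_1^+$ determines $\ell$ and the multiset of neighbor colors. It thus determines the $(t+1)$-color. It can equal the argument of $f_2^+$ at some vertex only if $\ell\ge1$ and $s$ is a multiple of $m(c_0)$, that is, only if the color is special. By (2), the message of a non-special color therefore contains a value $[s+(4+\ell)\eta]$ that occurs nowhere else in any message. Its coefficient in the relation must be zero.

The special colors correspond bijectively to the edges $(\ell,d)$ of the rule system, and their messages are given by (b). The values $\langle x\rangle$ that occur are independent by freeness, and hence so are the differences $D(x)$ that occur. Since there is no cycle, Lemma 6 shows that the remaining coefficients are zero. This proves Point 1.

Now let $n\in H$, and let $Z_1,Z_2$ be the cycles from Lemma 5. The tree $T_i$ has a root with label $0$. For every edge $(j,d)$ of $Z_i$, the root has one child with label $j$, whose children are $d$ sinks with label $0$. The two roots have different $2$-colors because $Z_1\ne Z_2$.

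Both roots have $\ell=0$ and $d=0$, so it suffices to compare the sums $s$ that they receive. In layer $0$, messages depend only on labels. The sums agree because the cycles use each rule equally often. In every later layer, the messages of the children are given by (b) and sum to zero around each cycle. Thus the roots have the same embedding in every layer, and the associated forests have the same readout. ∎

Directed edges are not essential.

**Theorem 7.** *Assume Schanuel's conjecture and fix an exp-rational activation. On undirected graphs, it is undecidable whether a two-layer GNN with integer weights matches 1-WL, and whether a recurrent one matches the full test. Both statements hold on vertices and on graphs.*

*Proof.* For $n\in H$, let $U$ and $U'$ be disjoint non-empty sets of vertices with label $0$. Their common size is chosen divisible by all numbers $d$ that occur in $Z_1$ and $Z_2$. To *attach* a cycle to $U$, do the following for each of its edges $(j,d)$: partition $U$ into blocks of size $d$, and join each block to a new vertex with label $j$. Every vertex of $U$ gains one neighbor for each edge of the cycle.

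For two layers we use $\mathcal N_n$, so only the case $n\in H$ needs proof. In $G_1$, attach $Z_1$ twice to $U$ and $Z_2$ twice to $U'$. In $G_2$, attach each cycle once to each set. The graphs are distinguished by the $2$-colors of their vertices with label $0$. All these vertices have the same $1$-color, and by (b) they receive $s=0$ when layer 2 is computed. The other vertices have the same multiset of $2$-colors in both graphs. So $\mathcal N_n$ fails on vertices and on graphs.

For the full test, change the initial value of $f_1$ to $[3+\varepsilon_0]$. The message in layer $0$ is now $\varepsilon_0\kappa$. Freeness holds as before. Define
$$\nu^{(1)}(v)=(\ell,d),\qquad \nu^{(t+1)}(v)=\big(\ell,\{\!\{\nu^{(t)}(u)\mid u\in N(v)\}\!\}\big).$$
Then $\nu^{(t)}$ determines the embedding in layer $t$, and $\nu^{(t+1)}$ determines $\mu^{(t)}$.

If $n\notin H$, the induction in the proof of Proposition 4 applies with $\nu$-colors in place of colors. Its first step uses that $\theta,\eta,\kappa$ are independent and that $s=d\kappa$. Hence the GNN matches the full test.

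If $n\in H$, let $G_1$ have $Z_1$ attached once to each of $U$ and $U'$. Let $G_2$ have $Z_1$ attached twice to $U$, with $U'$ isolated. In layer $0$, every vertex with label $0$ sends $\kappa$ and receives the sum $0$. By (a) and (b), this persists in all layers. So in both graphs the embedding of a vertex is the same function of $(\ell,d)$. The readouts always agree, and isolated vertices are confused with non-isolated ones. Yet only $G_2$ has isolated vertices. ∎

When the functions $\varphi_t$ have trainable parameters, no transcendence theory is needed.

**Theorem 8.** *Fix $L\ge2$ and a non-polynomial analytic $\sigma:\mathbb R\to\mathbb R$. Each of the following properties of templates is undecidable, on vertices and on graphs:*

1. *With $\varphi_t(w)=\sigma(\gamma_tw+\beta_t)$, the first $L$ layers match 1-WL for almost all real parameters $\gamma_t,\beta_t$.*
2. *They do so for at least one choice of these parameters.*
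3. *Every pair distinguished by $L$-round 1-WL is distinguished in layer $L$ for some choice of ReLU networks $\varphi_0,\dots,\varphi_L$.*

*Proof.* If $n\in H$, the template of Proposition 4 has none of the properties. We show that it has all three if $n\notin H$, using the genericity argument of Amir et al. (2023) and Bravo et al. (2024).

Let $w_1,\dots,w_r$ be distinct reals and let $c\in\mathbb Q^r$ be non-zero. The $j$-th derivative of $\sum_ic_i\sigma(\gamma w_i+\beta)$ in $\gamma$, at $\gamma=0$, is $\sigma^{(j)}(\beta)\sum_ic_iw_i^j$. No $\sigma^{(j)}$ vanishes identically, and by Vandermonde's determinant one of these power sums is non-zero. So this analytic function of $(\gamma,\beta)$ vanishes only on a null set.

The set $W_t$ is countable and depends only on earlier parameters. By Fubini's theorem, almost all parameters therefore give free functions. This proves Properties 1 and 2. For Property 3, interpolate free functions by ReLU networks on the finitely many arguments that occur on the given pair. ∎

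## 4 A GNN for the Collatz Problem

Let $T(x)=x/2$ for even $x$ and $T(x)=(3x+1)/2$ for odd $x$. The Collatz conjecture asserts, in part, that $\{1,2\}$ is the only cycle of $T$ on the positive integers.

**Theorem 9.** *There is a two-layer $\tanh$ GNN with two labels, 14 neurons, no biases and weights in $\{-1,\dots,5\}$ such that, under Schanuel's conjecture, it matches 1-WL on vertices if and only if $\{1,2\}$ is the only cycle of $T$.*

*Proof.* Let $\theta=\tanh1$, $\eta=\tanh2$ and $\langle x\rangle=\tanh(x\theta)$. Layer $0$ maps a vertex with label $\ell\in\{0,1\}$ to
$$(\tanh1,\ \tanh\ell,\ \tanh2\ell)=(\theta,\ \ell\theta,\ \ell\eta).$$
Suppose that the vertex has $d$ neighbors, of which $r$ have label $1$, and put $x=2d+\ell+2$. Its $1$-color is determined by $(x,r)$, and every pair $(x,0)$ with $x\ge2$ occurs. Layer $1$ has the neurons
$$\begin{aligned}
h_1&=\langle\ell\rangle,& h_2&=\langle x\rangle,& h_3&=\langle x+1\rangle,& h_4&=\langle3d+5+\ell\rangle,\\
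h_5&=\langle3d+5\rangle,& h_6&=\langle d+2-\ell\rangle,& h_7&=\langle d+1\rangle,& h_8&=\tanh(x\theta+r\eta).
\end{aligned}$$
Layer $2$ applies $\tanh$ to
$$h_1(v),\qquad\sum_{u\in N(v)}(h_8-h_2)(u),\qquad\sum_{u\in N(v)}(h_3-h_2-h_4+h_5-h_6+h_7)(u).$$
We have $T(x)=d+1$ if $\ell=0$, and $T(x)=3d+5$ if $\ell=1$. In both cases the last summand is $D(x)-D(T(x))$, where $D(x)=\langle x+1\rangle-\langle x\rangle$.

By Lemma 1, $\theta$ and $\eta$ are linearly independent. A second application shows that the values $\tanh(x\theta+r\eta)$ with $x\ge1$ that occur are independent for distinct pairs $(x,r)$.

Consider two vertices, and let $c(x,r)$ be the difference between their numbers of neighbors with $1$-color $(x,r)$. Since $\tanh$ is injective:

- the first outputs agree exactly when the labels agree;
- the second outputs agree exactly when $c(x,r)=0$ for all $r\ge1$;
- in that case, the third outputs agree exactly when $\sum_{x\ge2}c(x,0)\,\big(D(x)-D(T(x))\big)=0$.

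Every finitely supported integer sequence $c(x,0)$ is realized by some pair of vertices. By Lemma 6, the GNN thus fails exactly when the edges from $x$ to $T(x)$, for $x\ge2$, contain a cycle. Such cycles are precisely the cycles of $T$ other than $\{1,2\}$. ∎

## 5 The Expressive Power of Non-Resonant GNNs

We now classify the GNNs whose weights avoid the coincidences used above. Call a GNN with rational weights *non-resonant* if:

- **(R1)** the numbers $B[j,\ell]+b_0[j]$, for all neurons $j$ and labels $\ell$, are non-zero and have distinct absolute values;
- **(R2)** for each $t\ge1$, the entries of $b_t$ are non-zero and have distinct absolute values;
- **(R3)** no ratio $C_t[j,i]/A_t[j,i]$ with $A_t[j,i]\neq0$ is a non-zero integer.

Neuron $i$ of layer $t-1$ is a *self-input* of neuron $j$ of layer $t$ if $C_t[j,i]\ne0$, and an *aggregation input* if $A_t[j,i]\ne0$. All neurons of layer $0$ are *anchored* and *complete*. A later neuron is *anchored* if it has an anchored self-input, *informed* if it has a complete aggregation input, and *complete* if it is both.

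**Theorem 10.** *Assume Schanuel's conjecture. Let $\mathcal N$ be a non-resonant GNN with $L\ge1$ layers and exp-rational activation.*

1. *Let $\mathcal N'$ have the same dimensions, any activation and any real weights, such that its matrices $C_t,A_t$ vanish wherever those of $\mathcal N$ do. Then $\mathcal N$ distinguishes all vertices and graphs that $\mathcal N'$ distinguishes.*
2. *$\mathcal N$ matches 1-WL on vertices if and only if its last layer has an anchored neuron and an informed neuron.*
3. *$\mathcal N$ matches 1-WL on graphs if and only if its last layer has a complete neuron.*

*Proof.* We first show that the arguments in each layer are non-zero, and that two of them have the same absolute value only if they are equal and belong to the same neuron. For layer $0$, this is (R1).

Assume it for layer $t-1$. By Lemma 1, the values of that layer together with $1$ are linearly independent, and different neurons have disjoint sets of values. Expand an argument of neuron $j$ in layer $t$ in these numbers. The coefficient of $1$ is $b_t[j]$, so (R2) gives the claim for layer $t$.

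By Lemma 1 again, neuron $j$ has equal values at two vertices $v,v'$ exactly when it has equal arguments. Compare the coefficients at the values of a neuron $i$ of layer $t-1$. If $i$ is a self-input and has different values at $v$ and $v'$, equality of the coefficients would make $C_t[j,i]$ an integer multiple of $A_t[j,i]$. This contradicts (R3). We obtain:

> (∗) Neuron $j$ has the same value at $v$ and $v'$ if and only if each self-input has the same value at $v$ and $v'$, and each aggregation input has the same multiset of values on $N(v)$ and $N(v')$.

The "if" direction also holds in $\mathcal N'$. In layer $0$, each neuron of $\mathcal N$ determines the label. By induction, the value of each neuron in $\mathcal N$ therefore determines its value in $\mathcal N'$. By linear independence, the readout of a neuron of $\mathcal N$ determines the multiset of its values. This proves Point 1.

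It also follows from (∗) that an anchored neuron determines the label. An informed neuron of layer $t$ determines the multiset of $(t-1)$-colors of the neighbors, and a complete one determines the $t$-color. This proves the "if" directions of Points 2 and 3.

For the converse we iterate the elementary switch of discrete tomography (Ryser, 1957). Write $(\ell,M)$ for the tree with root label $\ell$ and multiset of subtrees $M$. Set $M_0=\{\!\{0\}\!\}$, $M'_0=\{\!\{1\}\!\}$ and
$$M_{t+1}=\{\!\{(0,M_t),(1,M'_t)\}\!\},\qquad M'_{t+1}=\{\!\{(0,M'_t),(1,M_t)\}\!\}.$$
By induction, $M_t\ne M'_t$, while the roots of $(\ell,M_t)$ and $(\ell,M'_t)$ have the same $t$-color. We claim that every incomplete neuron of layer $t$ has the same multiset of values on the roots of $M_t$ as on those of $M'_t$.

This is vacuous for $t=0$. Let $j$ be a neuron of layer $t+1$. If $j$ is not informed, then (∗) and the induction hypothesis show that it agrees on $(\ell,M_t)$ and $(\ell,M'_t)$. If $j$ is not anchored, then induction along (∗) shows that it ignores the root label. It thus agrees on $(0,M)$ and $(1,M)$ for every $M$. In both cases the claim follows.

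If the last layer has no complete neuron, $\mathcal N$ confuses the forests associated with $M_L$ and $M'_L$. If it has no informed neuron, $\mathcal N$ confuses the roots of $(0,M_{L-1})$ and $(0,M'_{L-1})$. If it has no anchored neuron, $\mathcal N$ confuses those of $(0,M_{L-1})$ and $(1,M_{L-1})$. ∎

Thus a non-resonant GNN that fails does so already on binary trees of depth $L$, or on forests of binary trees. Both non-resonance and the criterion of Theorem 10 can be checked in polynomial time.

**Corollary 11.** *Assume Schanuel's conjecture and fix an exp-rational activation. Consider $L$-layer GNNs with $N$ labels and all dimensions at most $w$. Draw the weights independently and uniformly from $\{-h/q,\dots,h/q\}$, for integers $h\ge2$ and $q\ge1$. The GNN matches 1-WL on vertices and on graphs with probability*
$$1-O\big((N^2+L)\,w^2\log h\,/\,h\big).$$

*Proof.* Conditions (R1) and (R2) exclude $O((N^2+L)w^2)$ events of probability $O(1/h)$ each. A given ratio violates (R3) with probability at most
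$$\frac{2}{(2h+1)^2}\sum_{a=1}^h\frac{2h}{a}=O(\log h/h).$$
A given weight is zero with probability $O(1/h)$. If none of these events occurs, the GNN is non-resonant and all its neurons are complete. ∎

## 6 Conclusions

Under Schanuel's conjecture, the distinguishing power of a non-resonant rational-weight GNN can be read off its zero pattern. Once neurons may share a bias, it is undecidable whether the GNN matches 1-WL, and a 14-neuron instance already encodes the Collatz cycle problem.

Several questions remain. Our reduction uses one-hot features with a large fixed number of labels. Does undecidability persist on unlabeled graphs, or when all rational features are allowed? What is the smallest dimension at which it occurs? Is the problem decidable when (R1) and (R2) hold but (R3) fails, as with layers that give a vertex and its neighbors the same weight?

## References

T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

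M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. *ICALP*, 2024.

L. Berg, G. Meinardus. Functional equations connected with the Collatz problem. *Results in Mathematics* 25, 1994.

C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

J. H. Conway. Unpredictable iterations. *Proceedings of the 1972 Number Theory Conference*, Boulder, 49–52, 1972.

M. Davis, Y. Matiyasevich, J. Robinson. Hilbert's tenth problem. Diophantine equations: positive aspects of a negative solution. *Proceedings of Symposia in Pure Mathematics* 28, 1976.

F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.

S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. *SIAM Journal on Applied Algebra and Geometry* 10(2), 2026.

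D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

L. Kummer et al. A unifying relational perspective on expressive lottery tickets. arXiv:2608.18819, 2026.

S. Kurtz, J. Simon. The undecidability of the generalized Collatz problem. *TAMC*, 2007.

W. M. Lawton. Joint distribution of leftmost digits in positional notation and Schanuel's conjecture. arXiv:2603.03110, 2026.

A. Macintyre. Schanuel's conjecture and free exponential rings. *Annals of Pure and Applied Logic* 51, 1991.

A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

OpenAI. Schanuel's conjecture. Manuscript and Lean formalization, github.com/openai/math, December 2026.

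M. Pacini, X. Dong, B. Lepri, G. Santin. Separation power of equivariant neural networks. *ICLR*, 2025.

E. Rosenbluth, M. Grohe. Repetition makes perfect: recurrent graph neural networks match message passing limit. *AAAI*, 2026.

H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics* 9, 1957.

M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. *ICLR*, 2023.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
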